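\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\Hs}{\mathcal{H}}

\begin{document}

\title{A sharp converse to the \L ojasiewicz convergence rates of the gradient method for non-convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \L ojasiewicz inequality with exponent $\theta>1/2$ gives the gradient method with fixed step lengths the convergence rate $N^{-1/(2\theta-1)}$. We determine what holds in the opposite direction. Near a minimizer of a $C^4$ function, either the Polyak-\L ojasiewicz (P\L) inequality holds, or the worst-case error after $N$ steps is at least $c/N^2$ for every $N$. A worst-case rate $N^{-p}$ with $8/5<p\le 2$ forces the \L ojasiewicz inequality with exponent $2/p-1/4$. This formula cannot be improved, even for polynomials in two variables, and the rate $N^{-8/5}$ forces no exponent below one. For each H\"older class of order between two and four, we find all pairs of a \L ojasiewicz exponent and a rate that can occur.

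\medskip
\noindent\textbf{Keywords} Gradient method $\cdot$ Non-convex optimization $\cdot$ \L ojasiewicz exponent $\cdot$ Polyak-\L ojasiewicz inequality $\cdot$ Worst-case convergence rate
\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be differentiable, and suppose that the problem
\begin{equation}\label{P}
f^\star:=\min_{x\in\R^n}f(x)
\end{equation}
has a solution $x^\star$, which need not be isolated. We are interested in what the speed of Algorithm \ref{Alg1} reveals about $f$ near $x^\star$.

\begin{algorithm}
\caption{Gradient method}\label{Alg1}
\begin{algorithmic}
\State Input: $x^1\in\R^n$ and step lengths $t_1,t_2,\ldots$, fixed in advance.
\State For $k=1,2,\ldots$, set $x^{k+1}=x^k-t_k\nabla f(x^k)$.
\end{algorithmic}
\end{algorithm}

As in \cite{AKZ}, we write $f\in\F(\R^n)$ if $\frac L2\|\cdot\|^2-f$ and $f-\frac\mu2\|\cdot\|^2$ are convex. Throughout, $\mu<0<L$, and the step lengths lie in a fixed interval $[\underline t,\bar t]\subset(0,\frac2L)$. The descent lemma then gives
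\begin{equation}\label{descent}
f(x^k)-f(x^{k+1})\ge\tau\|\nabla f(x^k)\|^2,\qquad \tau:=\underline t\left(1-\tfrac{\bar tL}{2}\right)>0.
\end{equation}
A single trajectory says little about $f$: on $x^2+y^4$, a trajectory that starts with $y=0$ never sees the quartic term. We therefore use the worst-case error over a set $X$ of starting points,
\[
e_N(X):=\sup_{x^1\in X}\ f(x^{N+1})-f^\star .
\]

\begin{definition}
Let $\theta\in[\frac12,1)$. The \L ojasiewicz inequality with exponent $\theta$ holds on $X$ if, for some $c>0$,
\begin{equation}\label{Loj}
\|\nabla f(x)\|\ge c\,(f(x)-f^\star)^{\theta},\qquad\forall x\in X.
\end{equation}
It holds around $x^\star$ if it holds on a neighbourhood of $x^\star$. The case $\theta=\frac12$ is the P\L\ inequality.
\end{definition}

The consequences of \eqref{Loj} are classical. We recall their proof after Lemma \ref{L.count}.

\begin{theorem}[\cite{Polyak,AB,FGP}]\label{T.classic}
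Let $f\in\F(\R^n)$ satisfy \eqref{Loj} around $x^\star$. There is a neighbourhood $X$ of $x^\star$ such that $e_N(X)$ tends to zero linearly if $\theta=\frac12$, and $e_N(X)=O(N^{-1/(2\theta-1)})$ if $\theta>\frac12$.
\end{theorem}

Because of this theorem, \L ojasiewicz exponents are computed in order to predict convergence rates; see \cite{LP,ERA}. In the P\L\ case, even the exact contraction factor is now known for a range of step lengths \cite{CK}.

Less is known about necessity. For convex functions, linear convergence is equivalent to quadratic growth \cite{NNG,GRV}. For non-convex functions, Abbaszadehpeivasti, de Klerk and Zamani \cite[Theorem 5]{AKZ} proved that the P\L\ inequality holds on a sublevel set if and only if one step of length $1/L$ reduces the error by a fixed factor from each of its points. They also ruled out exponents below $\frac12$ \cite[Theorem 4]{AKZ}. Bolte et al.\ \cite{BDLM} characterized \L ojasiewicz inequalities by the lengths of piecewise gradient curves, which may jump within level sets.

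The two theorems of \cite{AKZ} suggest the question that we answer: \emph{which \L ojasiewicz inequality is necessary for a given sublinear rate?} Inverting Theorem \ref{T.classic}, one would expect the rate $N^{-p}$ to require the exponent $\frac{p+1}{2p}$. This is correct for convex functions. Under negative curvature, however, a small gradient can grow quickly along a trajectory, and the answer depends on the smoothness of $f$.

For $s\in(2,3]$, let $\Hs^s$ be the class of functions with a locally $(s-2)$-H\"older Hessian. For $s\in(3,4]$, let it be the class with a locally $(s-3)$-H\"older third derivative. Thus $\Hs^3$ means a locally Lipschitz Hessian, and $\Hs^4$ contains all $C^4$ functions. Put
\begin{equation}\label{Theta}
\nu:=\min\{s-2,1\},\qquad p_s:=\frac{s}{s-2},\qquad
\Theta_s(p):=1-\frac1s+\Big(1+\frac1\nu\Big)\Big(\frac1p-\frac1{p_s}\Big).
\end{equation}
In particular,
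\[
p_3=3,\quad\Theta_3(p)=\frac2p,\qquad\qquad p_4=2,\quad\Theta_4(p)=\frac2p-\frac14 .
\]

In Section \ref{S.converse} we prove that, in $\Hs^s$, any rate $o(N^{-p_s})$ forces the P\L\ inequality, and a rate $N^{-p}$ with $p\le p_s$ forces the exponent $\Theta_s(p)$. In Section \ref{S.tight} we show that these statements and Theorem \ref{T.classic} are the only relations between the exponent and the rate. We also show that $p_4$ and $\Theta_4$ do not improve for polynomials. To our knowledge, no converse for sublinear rates was previously available for general smooth non-convex functions. The last section lists some open questions.

\subsubsection*{Notation}
The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f$, $n$, $s$, $p$, $L$, $\underline t$, $\bar t$ and the neighbourhoods involved, but not on the point, its function value or $N$. We write $a\asymp b$ if $cb\le a\le Cb$. In all proofs we take $f^\star=0$.

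\section{The \L ojasiewicz inequality under a given convergence rate}\label{S.converse}

Our main tool is an approximate P\L\ inequality, valid wherever the error exceeds $2e_N(X)$. If the gradient at $x$ is small, the trajectory that starts at $x$ may still leave quickly. We show that some trajectory starting near $x$ does not.

\begin{proposition}\label{P.key}
Let $f\in\F(\R^n)\cap\Hs^s$ with $s\in(2,4]$, and let $X$ be a neighbourhood of $x^\star$. There are a neighbourhood $U$ of $x^\star$ and a constant $C$ with the following property. If $x\in U$, $N\ge1$ and $\eta:=f(x)-f^\star>2e_N(X)$, then
\begin{equation}\label{key}
\eta\le C\,N\left(1+N\eta^{1-2/s}\right)^{1+2/\nu}\|\nabla f(x)\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $g=\nabla f(x)$, $H=\nabla^2f(x)$, $r=\eta^{1/s}$ and $\Lambda=1+Nr^{s-2}$. We use orthonormal coordinates in which $H$ is diagonal, with entries $\lambda_i\le L$. Define
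\[
a_i=|\lambda_i|+r^{s-2},\qquad \ell_i=\sqrt{\eta/a_i}\le r,\qquad Q=\{v:\ |v_i|\le\ell_i,\ i=1,\ldots,n\}.
\]
Choose $U$ bounded and so small that $\eta\le1$ and $x+Q\subseteq X$ whenever $x\in U$.

First, we estimate $R(v):=\nabla f(x+v)-g-Hv$. We claim that there is a constant $C_1\ge1$ such that, for $\rho\in(0,1]$ and $v\in\rho Q$,
\begin{equation}\label{box}
|f(x+v)-\eta|\le C_1\rho\,\eta,\qquad |R_i(v)|\le C_1\rho^{1+\nu}\,\frac{\eta}{\ell_i}.
\end{equation}
Let $T$ be the third derivative of $f$ at $x$ if $s>3$, and let $T=0$ otherwise. By Taylor's theorem,
\begin{align}
f(x+v)&=\eta+\phi(v)+\tfrac12\langle Hv,v\rangle+O(\|v\|^s),\qquad \phi(v):=\langle g,v\rangle+\tfrac16T[v,v,v],\label{tay1}\\
R(v)&=\tfrac12T[v,v,\cdot\,]+O(\|v\|^{s-1}).\label{tay2}
\end{align}
On $Q$ we have $|\langle Hv,v\rangle|\le n\eta$ and $\|v\|^s\le C\eta$. Since $f\ge0$, it follows that $\phi\ge-C\eta$ on $Q$. As $\phi$ is odd, $|\phi|\le C\eta$ on $Q$. The identity $\phi(v)-2\phi(v/2)=\frac18T[v,v,v]$ shows that $|T[v,v,v]|$, and hence also $|\langle g,v\rangle|$, is at most $C\eta$ on $Q$. The first inequality in \eqref{box} now follows from \eqref{tay1} by scaling.

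By polarization, $|T[v,v,v']|\le C\eta$ for $v,v'\in Q$. Take for $v'$ the $i$-th unit vector multiplied by $\ell_i$. For $v\in\rho Q$, the $i$-th component of $T[v,v,\cdot\,]$ is then at most $C\rho^2\eta/\ell_i$ in absolute value. Moreover, $\|v\|^{s-1}\le C\rho^{s-1}\eta/r\le C\rho^{s-1}\eta/\ell_i$. Since $1+\nu=\min\{s-1,2\}$, the second inequality in \eqref{box} follows from \eqref{tay2}.

Next, we solve the linearized iteration. Given $b^1,\ldots,b^N\in\R^n$, define $v^1,\ldots,v^{N+1}$ by
\begin{equation}\label{lin}
v_i^{k+1}=(1-t_k\lambda_i)v_i^k-t_kb_i^k,\qquad
\begin{cases}v_i^1=0&\text{if }\lambda_i\ge0,\\ v_i^{N+1}=0&\text{if }\lambda_i<0.\end{cases}
\end{equation}
If $\lambda_i\ge0$, then $|1-t_k\lambda_i|\le1-\kappa\lambda_i$ with $\kappa=\min\{\underline t,\frac2L-\bar t\}$. If $\lambda_i<0$, then $v_i^k=(v_i^{k+1}+t_kb_i^k)/(1+t_k|\lambda_i|)$. Forward induction in the first case and backward induction in the second give a constant $C_2$ with
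\begin{equation}\label{green}
\max_k|v_i^k|\le C_2\,m_i\max_k|b_i^k|,\qquad m_i:=\min\{N,1/|\lambda_i|\}.
\end{equation}
Observe that $m_ia_i\le\Lambda$ and $m_i\sqrt{a_i}\le\sqrt{N\Lambda}$.

Finally, fix $\varepsilon\in(0,\frac1{2C_1}]$ with $C_1C_2\varepsilon^\nu\le\frac12$, and let $\rho=\varepsilon\Lambda^{-1/\nu}$. Suppose that
\begin{equation}\label{small}
C_2\sqrt{N\Lambda/\eta}\ \|g\|\le\rho/2 .
\end{equation}
Map $(u^1,\ldots,u^{N+1})\in(\rho Q)^{N+1}$ to the solution of \eqref{lin} with $b^k=g+R(u^k)$. By \eqref{box} and \eqref{green},
\[
\frac{|v_i^k|}{\ell_i}\le C_2\left(\sqrt{N\Lambda/\eta}\ \|g\|+C_1\Lambda\rho^{1+\nu}\right)\le\rho .
\]
So this continuous map sends $(\rho Q)^{N+1}$ into itself, and Brouwer's theorem provides a fixed point $(v^k)$. The points $x^k=x+v^k$ satisfy $x^{k+1}=x^k-t_k\nabla f(x^k)$ and $x^1\in X$. By \eqref{box}, $f(x^{N+1})\ge\eta/2>e_N(X)$, which is impossible. Hence \eqref{small} fails, and this gives \eqref{key}.
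\end{proof}

The proof combines two known devices. Bounding odd Taylor terms by non-negativity goes back to Fefferman and Phong \cite{FP}. Solving stable modes forwards and unstable modes backwards is the Lyapunov--Perron method of shadowing theory \cite{Palmer}. Here there is no spectral gap, and the finite horizon $N$ takes its place.

We can now state the converse of Theorem \ref{T.classic}.

\begin{theorem}\label{T.converse}
Let $f\in\F(\R^n)\cap\Hs^s$ with $s\in(2,4]$, let $X$ be a neighbourhood of $x^\star$, and let $p\in(0,p_s]$.
\begin{enumerate}[i)]
\item If $e_N(X)=O(N^{-p})$, then $\|\nabla f(x)\|\ge c\,(f(x)-f^\star)^{\Theta_s(p)}$ for all $x$ near $x^\star$.
\item Suppose that, for every neighbourhood $U$ of $x^\star$,
\[
\inf\{\|\nabla f(x)\|:\ x\in U,\ f(x)-f^\star=\eta\}=O\big(\eta^{\Theta_s(p)}\big)\quad\text{as }\eta\downarrow0 .
\]
Then $e_N(X)\ge cN^{-p}$ for all $N\ge1$.
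\end{enumerate}
\end{theorem}

\begin{proof}
In the situation of Proposition \ref{P.key}, suppose that $N\le a\eta^{-1/p}$ for some $a>0$. Since $\eta\le1$ and $p\le p_s$, we have $1+N\eta^{1-2/s}\le(1+a)\eta^{1/p_s-1/p}$. By \eqref{Theta} and \eqref{key},
\begin{equation}\label{key2}
\eta^{2\Theta_s(p)}\le C\,a(1+a)^{1+2/\nu}\,\|\nabla f(x)\|^2,
\end{equation}
where $C$ does not depend on $a$.

For $i)$, let $e_N(X)\le C_0N^{-p}$. Given $x\in U$ with $\eta=f(x)>0$, take $N=\lfloor(2C_0/\eta)^{1/p}\rfloor+1$. Then $\eta>2e_N(X)$, and \eqref{key2} applies with $a=(2C_0)^{1/p}+1$.

For $ii)$, let $\eta=(a/N)^p$. If $a$ is small, then for every $N\ge1$ there is $x\in U$ with $f(x)=\eta$ and $\|\nabla f(x)\|\le C\eta^{\Theta_s(p)}$. If $\eta>2e_N(X)$, then \eqref{key2} gives $1\le Ca(1+a)^{1+2/\nu}$. We fix $a$ so small that this is false. Hence $e_N(X)\ge\frac12(a/N)^p$.
\end{proof}

The next theorem shows that there are no rates between $N^{-p_s}$ and linear convergence.

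\begin{theorem}\label{T.gap}
Let $f\in\F(\R^n)\cap\Hs^s$ with $s\in(2,4]$. Either the P\L\ inequality holds around $x^\star$, or for every neighbourhood $X$ of $x^\star$ there is $c>0$ with
\[
e_N(X)\ge c\,N^{-p_s},\qquad\forall N\ge1 .
\]
\end{theorem}

\begin{proof}
Assume that the P\L\ inequality does not hold around $x^\star$. We verify the hypothesis of Theorem \ref{T.converse}\,$ii)$ for $p=p_s$, where $\Theta_s(p_s)=1-\frac1s$.

The kernel $K$ of $\nabla^2f(x^\star)$ is non-trivial, since otherwise $f$ is strongly convex near $x^\star$. Write $x=x^\star+u+v$ with $u\in K$ and $v\in K^\perp$. Given $U$, choose closed balls $B_1\subset K$ and $B_2\subseteq K^\perp$ about the origin such that $x^\star+B_1+B_2\subseteq U$ and $f$ is strongly convex in $v$ on this set, with a fixed modulus $\sigma$. After shrinking $B_1$, the implicit function theorem gives a map $v(\cdot)$, defined near $B_1$ and with values in $B_2$, such that $\nabla_vf(x^\star+u+v(u))=0$. This map is as regular as $\nabla f$. Put
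\[
h(u)=f(x^\star+u+v(u)).
\]
Then $\nabla h(u)=\nabla f(x^\star+u+v(u))\in K$, so $h\in\Hs^s$. The restriction of $f$ to $x^\star+K$ has a zero Hessian at its minimizer $x^\star$. If $s>3$, its third derivative must vanish there too. Therefore
\begin{equation}\label{hflat}
0\le h(u)\le f(x^\star+u)\le C\|u\|^s .
\end{equation}
If $h$ vanished on $B_1$, strong convexity would give $f(x)\le\frac1{2\sigma}\|\nabla_vf(x)\|^2$ near $x^\star$, contrary to our assumption.

So let $0<\eta\le\max_{B_1}h$, put $r=\eta^{1/s}$, and let $u$ be a point of least norm with $h(u)=\eta$. Then $0\le h\le\eta$ on the ball of radius $\|u\|$. Thus $u$ maximizes $h$ on the boundary of this ball, and $\nabla h(u)$ is parallel to $u$. By \eqref{hflat}, $\|u\|\ge cr$. The function $\psi(\xi)=h(u-\xi u/\|u\|)$ takes values in $[0,\eta]$ for $\xi\in[0,cr]$. On this interval it differs by at most $Cr^s=C\eta$ from its Taylor polynomial at $0$, of degree two if $s\le3$ and three otherwise. All norms on the polynomials of degree at most three are equivalent, so rescaling the interval to $[0,1]$ gives $r|\psi'(0)|\le C\eta$. Hence
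\[
\|\nabla f(x^\star+u+v(u))\|=|\psi'(0)|\le C\eta^{1-1/s},
\]
as required.
\end{proof}

The function $h$ is the Lyapunov--Schmidt reduction of $f$. Its vanishing is the Morse--Bott property, which is equivalent to the local P\L\ inequality \cite{RB}. For analytic problems in geometry, slowly converging solutions have been built from the first non-zero Taylor term of such a reduction \cite{AS,CCR}. In Theorem \ref{T.gap} that term need not exist. The function $|x|^s$ shows that the exponent $p_s$ is sharp.

On bounded sublevel sets, the extra smoothness lets us replace the one-step contraction of \cite[Theorem 5]{AKZ} by a sublinear rate along a subsequence.

\begin{corollary}
Let $f\in\F(\R^n)\cap\Hs^s$, and let $X=\{x:f(x)\le f^\star+\Delta\}$ be bounded, where $\Delta>0$. The P\L\ inequality holds on $X$ if and only if $\liminf_{N\to\infty}N^{p_s}e_N(X)=0$.
\end{corollary}

\begin{proof}
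The P\L\ inequality and \eqref{descent} give linear convergence. Conversely, suppose that the lower limit is zero. Then every stationary point in $X$ is a minimizer, and the P\L\ inequality holds around every minimizer by Theorem \ref{T.gap}. It therefore holds near every point of the compact set $X$.
\end{proof}

Combining Theorems \ref{T.classic}--\ref{T.gap}, we obtain a second range of excluded exponents, next to the one in \cite[Theorem 4]{AKZ}, and a second equivalence.

\begin{corollary}\label{C.gap}
Let $f\in\F(\R^n)\cap\Hs^s$. If \eqref{Loj} holds around $x^\star$ with some $\theta<1-\frac1s$, then it holds with $\theta=\frac12$. It holds with $\theta=1-\frac1s$ if and only if $e_N(X)=O(N^{-p_s})$ for some neighbourhood $X$ of $x^\star$.
\end{corollary}

\section{The converse exponent: tightness for some classes of functions}\label{S.tight}

For $p<p_s$, the exponent $\Theta_s(p)$ is strictly larger than $\frac{p+1}{2p}$. This section shows that the loss is unavoidable. We begin with the standard length argument, in a form that does not refer to \eqref{Loj}. Given a ball $B$ centred at $x^\star$, a \emph{run at level $\eta$} is a sequence of consecutive iterates that lie in $B$ and satisfy $\eta/2<f(x^k)-f^\star\le\eta$.

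\begin{lemma}\label{L.count}
Let $f\in\F(\R^n)$ and $q\in[0,1)$. Suppose that every run at a level $\eta\in(0,1]$ has at most $C\eta^{-q}$ terms. Then, for some neighbourhood $X$ of $x^\star$, all trajectories starting in $X$ stay in $B$. Moreover, $e_N(X)=O(N^{-1/q})$ if $q>0$, and $e_N(X)$ tends to zero linearly if $q=0$.
\end{lemma}

\begin{proof}
By \eqref{descent}, the sum of $\|\nabla f(x^k)\|^2$ over a run at level $\eta$ is at most $\eta/\tau$. By the Cauchy-Schwarz inequality, the steps taken from its points have total length at most $C\eta^{(1-q)/2}$. Before the first exit from $B$, the non-optimal iterates split into runs at the levels $2^{-j}f(x^1)$, $j\ge0$. The steps taken from them have total length at most $Cf(x^1)^{(1-q)/2}$. Hence no exit occurs if $x^1$ is close to $x^\star$. The number of iterates with $f(x^k)>2^{-j}$ is then at most $C\sum_{i=0}^{j-1}2^{iq}$, which gives both rates.
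\end{proof}

Under \eqref{Loj}, each step from a point of a run decreases $f$ by at least $c\eta^{2\theta}$. So the lemma applies with $q=2\theta-1$, which proves Theorem \ref{T.classic}. This count is wasteful if the gradient is small only on a thin part of each level range. The following construction arranges this with a family of saddle-node bottlenecks (see, e.g., \cite{Strogatz}) that shrink towards the minimizer.

\begin{theorem}\label{T.example}
Let $s\in(2,4]$, and let $p\in(0,p_s)$ satisfy $\Theta_s(p)\le1$. There is $f\in\F(\R^2)\cap\Hs^s$, with a minimizer at the origin and independent of the step lengths, such that
\begin{enumerate}[i)]
\item $e_N(X)=O(N^{-p})$ for some neighbourhood $X$ of the origin;
\item inequality \eqref{Loj} fails around the origin for every $\theta<\Theta_s(p)$.
\end{enumerate}
If $s=4$, then $f$ can be chosen of class $C^\infty$. If, in addition, $p$ is rational and $p>\frac85$, then $f$ can be chosen to agree with a non-negative polynomial near the origin.
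\end{theorem}

\begin{proof}
Define $\beta\in(0,1]$ by $\Theta_s(p)=(s-1+\beta)/s$. By \eqref{Theta},
\begin{equation}\label{pbeta}
\frac sp=s-2+\frac{\beta\nu}{1+\nu}\le s-\frac32 .
\end{equation}

First, we construct $f$. Choose $F:\R\to\R$ in $\Hs^s$ with
\[
F(u)=\tfrac1s|u|^s\ \text{ for }u\notin(\tfrac12,\tfrac32),\qquad F'(1)=0,\qquad F'(u)\ge c|u-1|^{1+\nu}\ \text{ on }[\tfrac12,\tfrac32].
\]
For this, let $F'$ equal $|u-1|^{1+\nu}$ near $1$ and $u^{s-1}$ near $\frac12$ and $\frac32$. On the rest of the interval, let it be smooth and positive, with the required integral. If $s=4$, we take instead
\[
F(u)=\tfrac14u^4-\tfrac23u^3+\tfrac12u^2,\qquad F'(u)=u(u-1)^2 .
\]
Let $\Phi(y,w)=w^sF(y/w)$ for $w>0$, and $\Phi(y,0)=\frac1s|y|^s$. For $s=4$, this is a quartic form. For $s<4$, the function $\Phi-\frac1s|y|^s$ is supported in the cone $\frac w2\le y\le\frac{3w}2$. Extended by zero, it is positively homogeneous of degree $s$ and of class $\Hs^s$ away from the origin, hence of class $\Hs^s$ on $\R^2$.

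Let $w(x)=e^{-1/x^2}$, with $w(0)=0$. Then $w$ and $w^\beta$ are smooth, and near $0$ we have
\begin{equation}\label{wder}
|w'(x)|\le C_\alpha\,w(x)^\alpha
\end{equation}
for every $\alpha<1$. In the polynomial case $\beta$ is rational and $\beta<1$. There we take instead $w(x)=x^m$, where $m$ and $m\beta$ are even integers and $1-\frac1m\ge\max\{\beta,\frac34\}$. Then \eqref{wder} holds for $\alpha\le1-\frac1m$. In all cases, set
\begin{equation}\label{fdef}
f(x,y)=\Phi(y,w(x))+\tfrac1s\,w(x)^\beta|y|^s .
\end{equation}
This function is non-negative and has the stated regularity, and $f$, $\nabla f$ and $\nabla^2f$ vanish at the origin. Multiply it by $\chi(\cdot/\varepsilon)$, where $\chi\ge0$ is smooth, has compact support and equals one near the origin. The Hessian of the product tends uniformly to zero as $\varepsilon\downarrow0$. So we may assume that $f\in\F(\R^2)$ and that \eqref{fdef} holds on a small ball $B$, on which $w\le1$.

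For $w>0$, write $u=y/w$, $\delta=w^\beta$ and $F_\delta(u)=F(u)+\frac\delta s|u|^s$. Then
\begin{equation}\label{scale}
f=w^sF_\delta(u),\qquad\partial_yf=w^{s-1}F'_\delta(u),\qquad c|u|^s\le F_\delta(u)\le C(u^2+|u|^s).
\end{equation}
For $u\notin(\frac12,\frac32)$ we have $|F_\delta'|\ge cF_\delta^{1-1/s}$. This is immediate if $s<4$. If $s=4$, it follows from $|F'_\delta(u)|\ge c|u|(1+u^2)$ and $F_\delta(u)\le Cu^2(1+u^2)$. Consequently, also where $w=0$,
\begin{equation}\label{outside}
|\partial_yf|\ge cf^{1-1/s}\quad\text{on }B\setminus G,\qquad G:=\{(x,y):\ \tfrac12w(x)<y<\tfrac32w(x)\}.
\end{equation}
If $u$ is restricted to a compact subinterval of $(0,\infty)$, then
\begin{equation}\label{inside}
c\,w^{s-1}\big(|u-1|^{1+\nu}+w^\beta\big)\le\partial_yf\le Cw^{s-1},\qquad|\partial_xf|\le C|w'|\,w^{s-1}.
\end{equation}

Now we prove $ii)$. On the curve $y=w(x)$, $x\ne0$, we have
\begin{equation}\label{curve}
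f\asymp w^s,\qquad\partial_yf=w^{s-1+\beta},\qquad|\partial_xf|\le C_\alpha w^{s-1+\alpha}.
\end{equation}
Every $\alpha<\beta$ is admissible in \eqref{wder}. Letting $x\to0$, we see that \eqref{Loj} requires $s\theta\ge s-1+\beta$.

It remains to prove $i)$. Since $p>1$ by \eqref{pbeta}, it suffices by Lemma \ref{L.count} to show that a run at level $\eta$ has at most $C\eta^{-1/p}$ terms. By \eqref{descent} and \eqref{outside}, at most $C\eta^{-1/p_s}\le C\eta^{-1/p}$ of its terms lie outside $G$. Suppose that the run meets $G$, and let $\omega$ be the value of $w$ at its first point in $G$. By \eqref{scale}, $\omega^s\asymp\eta$. By shrinking $B$, we can make $\omega$ as small as we wish.

Starting from this point, let $S$ be the longest segment of the run on which $w\in[\omega/2,2\omega]$. On $S$ we have $F_\delta(u)\asymp1$, so $|u|\asymp1$ and $|y|\asymp\omega$. One step changes $y$ by at most $C\omega^{s-1}$, and $s>2$, so $y$ stays positive on $S$. Thus \eqref{inside} applies there. By \eqref{wder} with $\alpha=\frac34$, the function $w^{1/4}$ is Lipschitz, and a step from a point of $S$ changes $x$ by at most $C\omega^{s-1/4}$. It therefore changes $w^{1/4}$ by at most $C\omega^{s-1/4}$. Marking values after the step by a plus sign, we get
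\begin{equation}\label{drift}
|w^+-w|\le C\omega^{s+1/2}.
\end{equation}
As $\beta\le1$, this is negligible compared with $\omega^{s-1+\beta}$. By \eqref{inside}, the quantity $\zeta=(y-w)/\omega$ therefore satisfies
\[
|\zeta|\le C,\qquad\zeta^+\le\zeta-c\,\omega^{s-2}\big(|\zeta|^{1+\nu}+\omega^\beta\big)\qquad\text{on }S.
\]
Let $d=\omega^{\beta/(1+\nu)}$. At most $C\omega^{2-s}d^{-\nu}$ terms of $S$ have $|\zeta|\le d$. For each $j\ge0$, at most $C\omega^{2-s}(2^jd)^{-\nu}$ terms have $2^jd<|\zeta|\le2^{j+1}d$. Summing over $j$ and using \eqref{pbeta}, we find
\[
|S|\le C\omega^{2-s}d^{-\nu}=C\omega^{-s/p}\le C\eta^{-1/p}.
\]
By \eqref{pbeta} and \eqref{drift}, the steps from all points of $S$ together change $w$ by at most $C\omega^{3/2-s}\omega^{s+1/2}=C\omega^2<\omega/2$. Hence $S$ extends to the end of the run, and $i)$ follows.
\end{proof}

\begin{example}
The choice $s=4$, $\beta=\frac12$ and $w=x^4$ gives the polynomial
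\[
f(x,y)=\tfrac14(1+x^2)y^4-\tfrac23x^4y^3+\tfrac12x^8y^2,
\]
whose minimizers form the line $y=0$. By Theorems \ref{T.converse}\,$i)$ and \ref{T.example}, its least \L ojasiewicz exponent at the origin is $\frac78$. Theorem \ref{T.classic} predicts the rate $N^{-4/3}$. The true worst-case error on small neighbourhoods is $e_N(X)\asymp N^{-16/9}$, where the lower bound follows from \eqref{curve} and Theorem \ref{T.converse}\,$ii)$.
\end{example}

The case $\Theta_s(p)=1$ marks where the converse ends. For $s=4$ it gives a $C^\infty$ function with $e_N(X)=O(N^{-8/5})$ that satisfies \eqref{Loj} for no $\theta<1$. For $s\le3$ the corresponding value is $p=\frac{s-1}{s-2}$, which tends to infinity as $s\downarrow2$. So in $\F(\R^n)$ itself, no polynomial rate implies \eqref{Loj} for any $\theta<1$.

We can now describe the relation between exponent and rate completely. If $f$ satisfies \eqref{Loj} around $x^\star$ for some $\theta\in[\frac12,1)$, let $\theta(f)$ be the infimum of these exponents. Let $p(f)$ be the supremum of all $p$ such that $e_N(X)=O(N^{-p})$ for some neighbourhood $X$ of $x^\star$.

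\begin{theorem}\label{T.region}
Fix $s\in(2,4]$, $n\ge3$ and the step lengths. The pairs $(\theta(f),p(f))$ that occur for $f\in\F(\R^n)\cap\Hs^s$ are exactly $(\frac12,\infty)$ and the pairs $(\theta,p)$ with
\begin{equation}\label{region}
1<p\le p_s,\qquad\theta<1,\qquad\frac{p+1}{2p}\le\theta\le\Theta_s(p).
\end{equation}
For $s=4$, these conditions read $\frac34\le\theta<1$ and $\frac1{2\theta-1}\le p\le\frac8{4\theta+1}$.
\end{theorem}

\begin{proof}
The P\L\ inequality gives the pair $(\frac12,\infty)$. If it fails, then $p(f)\le p_s$ by Theorem \ref{T.gap}. The other inequalities in \eqref{region} follow from Theorems \ref{T.classic} and \ref{T.converse}\,$i)$ by passing to the limit in the exponents.

Conversely, let $(\theta,p)$ satisfy \eqref{region}, and put $a=\frac{2p}{p-1}\ge s$. Let $f_1(z)=|z|^a$, cut off as in the previous proof. Along a trajectory with small $z^1\ne0$, the increments of $|z^k|^{2-a}$ lie between two positive constants. Hence $p(f_1)=\frac a{a-2}=p$, while $\theta(f_1)=1-\frac1a=\frac{p+1}{2p}$. If $\theta=1-\frac1s$, then $p=p_s$ and $f_1$ realizes the pair.

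Otherwise, define $p'\in[p,p_s)$ by $\Theta_s(p')=\theta$, and let $f_2$ be the function of Theorem \ref{T.example} for $p'$. Then $p(f_2)\ge p'$, and $\theta(f_2)=\theta$ by Theorem \ref{T.converse}\,$i)$. Consider $f(x,y,z)=f_2(x,y)+f_1(z)$. Algorithm \ref{Alg1} acts on the two summands separately, so $p(f)=\min\{p(f_1),p(f_2)\}=p$. Inequality \eqref{Loj} holds for $f$ if and only if it holds for both summands, so $\theta(f)=\max\{\theta(f_1),\theta(f_2)\}=\theta$. Adding variables on which $f$ does not depend changes neither number.
\end{proof}

Our examples are non-convex and have non-isolated minimizers. For polynomials both features are needed, as the following consequence of known results shows.

\begin{proposition}
Let $f\in\F(\R^n)$, and let $e_N(X)=O(N^{-p})$ for some $p>1$ and some neighbourhood $X$ of $x^\star$. Then \eqref{Loj} holds around $x^\star$ with $\theta=\frac{p+1}{2p}$ in each of the following cases:
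\begin{enumerate}[i)]
\item $f$ is convex;
\item $f$ is real analytic near $x^\star$, and $x^\star$ is an isolated minimizer.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x^1$ be near $x^\star$ with $\eta=f(x^1)>0$, and choose $N\asymp\eta^{-1/p}$ with $e_N(X)\le\eta/2$.

In case $i)$, co-coercivity of the gradient implies that $\|\nabla f(x^k)\|$ is non-increasing. Convexity also gives $f(x^k)-f(x^{k+1})\le t_k\|\nabla f(x^k)\|^2$. Hence $\eta/2\le\bar tN\|\nabla f(x^1)\|^2$, which is the claim.

In case $ii)$, split the trajectory after $N,2N,4N,\ldots$ steps. By \eqref{descent} and the Cauchy-Schwarz inequality, its length is at most
\[
C\sqrt{N\eta}+C\sum_{j\ge0}(2^jN)^{(1-p)/2}\le C\eta^{(p-1)/(2p)}.
\]
Its limit is a minimizer near $x^\star$, and so equals $x^\star$. Thus $f(x)\ge c\|x-x^\star\|^{2p/(p-1)}$ near $x^\star$. Gwo\'zdziewicz \cite{Gw} proved that if $a$ is the least exponent with $|f(x)|\ge c\|x-x^\star\|^a$ near an isolated zero of an analytic function, then the least exponent in \eqref{Loj} is $1-\frac1a$. Since $a\le\frac{2p}{p-1}$, the result follows.
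\end{proof}

\section{Concluding remarks}

We have determined which \L ojasiewicz exponents are compatible with a given worst-case rate of the gradient method. For $C^4$ functions, the exponent determines the rate when it equals $\frac12$ or $\frac34$, and no exponent lies between these values. Above $\frac34$, it only confines the rate to the interval $[\frac1{2\theta-1},\frac8{4\theta+1}]$. Polynomials attain the upper end for every rational $\theta\in[\frac34,1)$, but we do not know the full set of pairs that they attain. The proof of Proposition \ref{P.key} rests on the linear estimate \eqref{green}. It would be interesting to find the analogous estimates, and the resulting exponents, for fast gradient methods and for step lengths beyond $2/L$.

\end{document}
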